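\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathfrak S}
\newcommand{\MM}{\mathfrak M}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the rates of decrease of Entanglement of Formation at states without supporting functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Shirokov found a two-qubit state at which the Entanglement of Formation (EoF) has no supporting affine functional: a perturbation of size $t$ lowers the EoF by an amount of order $\sqrt t$. We determine all the rates of decrease that are possible at such states in finite dimensions.

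If the EoF has no supporting functional at a state $\rho$ of a finite-dimensional bipartite system, then its maximal decrease within trace distance $t$ of $\rho$ is asymptotic to $c\,t^{\alpha}\ln^{-\beta}(1/t)$, where $c>0$ and $\alpha,\beta$ are \emph{rational} numbers with $1/2\le\alpha<1$ and $0\le\beta\le2\alpha-1$. Conversely, each such pair $(\alpha,\beta)$ is realized by an explicit state of a suitable system. In particular, the rate $t\ln(1/t)$, which is typical of entropic quantities, never occurs. The rate $t^{2/3}$ occurs already for a qubit and a qutrit.

A given finite-dimensional system admits only finitely many pairs $(\alpha,\beta)$. Hence, in such a system, H\"older lower semicontinuity of the EoF at a state, with an exponent close enough to $1$, implies the existence of a supporting functional.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be finite-dimensional quantum systems. The Entanglement of Formation (EoF) of a state $\rho$ of $AB$ is
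\[
E_F(\rho)=\min\sum_kp_kS([\rho_k]_A),
\]
where $S$ is the von Neumann entropy and $\{p_k,\rho_k\}$ runs over the ensembles of pure states with $\sum_kp_k\rho_k=\rho$ \cite{Bennett}. A Hermitian operator $\Lambda$ defines a \emph{supporting functional} for the EoF at $\rho$ if $\Tr\Lambda\sigma\le E_F(\sigma)$ for all states $\sigma$, with equality at $\sigma=\rho$.

By convexity, supporting functionals exist at non-degenerate states. To discuss the other states, consider the quantity
\begin{equation}\label{omega}
\omega_\rho(t)\doteq\max\left\{E_F(\rho)-E_F(\sigma)\,\left|\,\sigma\in\St(\HH_{AB}),\ \tfrac12\|\rho-\sigma\|_1\le t\right.\right\},
\end{equation}
where $\St(\HH)$ denotes the set of states on $\HH$. Holevo and Shirokov proved that a supporting functional exists at $\rho$ if and only if $\omega_\rho(t)=O(t)$ \cite[Theorem 1]{HS}. They also found a two-qubit state with $\omega_\rho(t)\ge c\sqrt t$ for small $t$. Song and Zong then described all the two-qubit states without a supporting functional and showed that the EoF has a square-root decrease at each of them \cite{SZ}. Both arguments rely on Wootters' formula \cite{Wootters}. In general dimensions, the continuity bounds of Nielsen and Winter \cite{N,Winter} give $\omega_\rho(t)=O(\sqrt t\ln(1/t))$, and linear bounds have been obtained for special classes of states \cite{HS,HS2}.

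This article deals with the following question: \emph{what can the order of $\omega_\rho(t)$ be when there is no supporting functional?} The two-qubit case suggests that it is always $\sqrt t$. The behaviour of the entropy at degenerate states suggests that $t\ln(1/t)$ should occur as well. Both guesses turn out to be wrong. We show (Theorems \ref{main} and \ref{real}) that the possible orders are exactly the functions $t^\alpha\ln^{-\beta}(1/t)$ with $(\alpha,\beta)$ in the rational triangle
\begin{equation}\label{tri}
\mathfrak R\doteq\left\{(\alpha,\beta)\in\mathbb Q^2\,\left|\,\tfrac12\le\alpha<1,\ \ 0\le\beta\le2\alpha-1\right.\right\}.
\end{equation}
The examples in \cite{HS,SZ} correspond to its vertex $(\frac12,0)$.

Rational exponents are familiar from subanalytic geometry. However, the function $-\lambda\ln\lambda$ is not subanalytic at zero, and optimization problems involving it can in general produce irrational exponents. This singularity cannot be ignored, since an optimal ensemble may contain vectors of non-maximal Schmidt rank. Our main observation (Lemma \ref{key}) is that a Hermitian form lying below the entropy on a subspace also lies below a truncated entropy, which is subanalytic. So the singular part of the entropy acts only as an extra penalty. It can slow down the decrease of the EoF by a power of the logarithm, but it cannot change $\alpha$.

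To realize all the points of $\mathfrak R$ we construct subspaces on which the entropy measures the violation of a prescribed system of quadratic equations. The dimensions of $A$ and $B$ in this construction depend on $(\alpha,\beta)$. This is unavoidable, since each system admits only finitely many pairs (Proposition \ref{fin}). We do not determine this finite set for given dimensions.

\section{Preliminaries}

All Hilbert spaces below are finite-dimensional, $d=\dim\HH_A$ and $n=\dim\HH_{AB}$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\eta(\lambda)=-\lambda\ln\lambda$ and $h(\lambda)=\eta(\lambda)+\eta(1-\lambda)$. The letters $c,C$ denote positive constants, which may change from line to line and may depend on the state and on fixed parameters. The relation $f\asymp g$ means $cg\le f\le Cg$, and $f\sim g$ means $f/g\to1$.

For $x\in\HH_{AB}$ put $x_A=\Tr_B|x\rangle\langle x|$ and
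\[
s(x)\doteq\Tr\eta(x_A)-\eta(\|x\|^2),\qquad G(x)\doteq-\left[\ln\left(x_A/\|x\|^2\right)\otimes I_B\right]x,
\]
where the logarithm is taken on the support and $G(0)=0$. Then $s(zx)=|z|^2s(x)$ and $G(zx)=zG(x)$ for $z\in\CC$. For a unit vector $x$ we denote the eigenvalues of $x_A$ by $\lambda_1(x)\ge\dots\ge\lambda_d(x)$.

Fix any $N\ge n^2+1$ and identify a family $X=(x_1,\dots,x_N)$ of vectors with the operator $\CC^N\to\HH_{AB}$ having these columns. Scalar functions of a vector are extended to families by summation, e.g.\ $s(X)=\sum_ks(x_k)$. Vector functions act on each column. By Carath\'eodory's theorem, the homogeneous extension of the EoF to positive operators is
\begin{equation}\label{EF}
E_F(Y)=\min\{s(X)\,|\,XX^*=Y\}.
\end{equation}
It satisfies $E_F(Y+Y')\le E_F(Y)+E_F(Y')$ and $0\le E_F(Y)\le\Tr Y\ln d$.\smallskip

For $\delta\in(0,1)$ let $\ell_\delta(\lambda)=-\ln\lambda$ if $\lambda\ge\delta$, and $\ell_\delta(\lambda)=1-\ln\delta-\lambda/\delta$ if $\lambda\le\delta$. Define the \emph{truncated entropy} by
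\[
s_\delta(x)\doteq\sum_j\lambda_j(x)\,\ell_\delta(\lambda_j(x)),\qquad\|x\|=1,
\]
and extend it to $\HH_{AB}$ by homogeneity of degree 2. By convexity of $-\ln$, we have $s_{\delta'}\le s_\delta\le s$ for $\delta\le\delta'$.

We regard $\HH_{AB}$ as a Euclidean space with the product $\mathrm{Re}\langle\cdot|\cdot\rangle$.

\begin{lemma}\label{reg}
The functions $s$ and $s_\delta$ are continuously differentiable. The gradient of $s$ equals $2G$ and is H\"older continuous of every order $\nu<1$ on bounded sets. The gradient of $s_\delta$, denoted by $2G_\delta$, is Lipschitz continuous.
\end{lemma}

\emph{Proof.} If $g\in C^1(\RR)$, then the function $\Tr g(H)$ of a Hermitian matrix $H$ has gradient $g'(H)$. In terms of eigenvalues and eigenvectors,
\[
\|g'(H)-g'(\tilde H)\|_2^2=\sum_{i,j}|g'(\mu_i)-g'(\tilde\mu_j)|^2\,|\langle v_i|\tilde v_j\rangle|^2 .
\]
Comparison with the same formula for $\|H-\tilde H\|_2^2$ shows that $H\mapsto g'(H)$ is locally H\"older of order $\nu\le1$ whenever $g'$ is.

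Treating $x$ as a matrix, we have $\Tr\eta(x_A)=\frac12\Tr g\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$ with $g(\mu)=\eta(\mu^2)$. Here $g'$ is locally H\"older of every order $\nu<1$. The term $\eta(\|x\|^2)$ has the same form, with $x$ treated as a single column. The Schmidt decomposition then gives $\nabla s=2G$.

The function $g(\lambda)=\lambda\ell_\delta(\lambda)$ has a locally Lipschitz derivative. So $\nabla s_\delta$ is locally Lipschitz outside the origin. Being homogeneous of degree 1, it is Lipschitz. $\Box$\smallskip

We will use Glaeser's inequality (cf.\ \cite{Gl}): if a function $\phi\ge0$ on a Euclidean space has a locally $\nu$-H\"older gradient, $0<\nu\le1$, then on bounded sets
\begin{equation}\label{gl}
\|\nabla\phi\|\le C\phi^{\nu/(1+\nu)}.
\end{equation}
It follows from $0\le\phi(x)-\tau\|\nabla\phi(x)\|+C\tau^{1+\nu}$ by taking $\tau=\phi(x)^{1/(1+\nu)}$.\smallskip

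For $0\le a<1$ and $b\ge0$ consider the nondecreasing function
\[
\varphi_{a,b}(u)\doteq u^a\ln^{-b}(e+1/u),
\]
extended to $u=0$ by continuity. For every $a'>a$,
\begin{equation}\label{pot}
\varphi_{a,b}(v)\le C\varphi_{a,b}(u)\max\{1,(v/u)^{a'}\}\qquad\forall u>0,\ v\ge0.
\end{equation}
If $\gamma$ is a bounded function on $(0,+\infty)$ and $\gamma(u)\asymp\varphi_{a,b}(u)$ as $u\to0^+$, then
\begin{equation}\label{leg}
\sup_{u>0}\,[\eps\gamma(u)-u]\asymp u_\eps\doteq\left[\eps\ln^{-b}(1/\eps)\right]^{1/(1-a)},\qquad\eps\to0^+.
\end{equation}
Indeed, $\eps\varphi_{a,b}(u_\eps)\asymp u_\eps$. So (\ref{pot}) with $a'<1$ gives the upper bound, and it gives the lower bound at $u=cu_\eps$ with small $c$.\smallskip

Finally, we need two results on o-minimal structures. A set or a function is \emph{definable} in a structure if it is described by a first-order formula, with real parameters, built from polynomial inequalities and the basic functions of the structure. Compositions, suprema, limits and derivatives of definable functions are definable.

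\begin{itemize}
\item[(O1)] Call a function \emph{subanalytic} if it is definable in the structure $\RR_{\rm an}$, whose basic functions are the restrictions of analytic functions to compact cubes. A subanalytic function of one variable $u>0$ either vanishes for all small $u$ or is asymptotic to $\pm c\,u^q$, $q\in\mathbb Q$, as $u\to0^+$. The same holds as $u\to+\infty$ \cite{vdD,DM}.
\item[(O2)] A subset of $\RR$ definable in the structure $\RR_{\exp}$, whose basic function is $\exp$, is a finite union of points and intervals \cite{Wilkie}. Consequently, a bounded function of one variable definable in $\RR_{\exp}$ has one-sided limits.
\end{itemize}

The function $s_\delta$ is subanalytic, since it involves the logarithm only on $[\delta,1]$. The functions $s$ and $E_F$ are definable in $\RR_{\exp}$, by (\ref{EF}).

\section{Possible rates of decrease of the EoF}

Following \cite{HS}, we allow a restriction on the support of the perturbed state. For a subspace $\HH_0\supseteq\supp\rho$, let $\omega_{\rho,\HH_0}$ be defined by (\ref{omega}) with $\sigma\in\St(\HH_0)$. By \cite[Theorem 1]{HS}, the restriction of the EoF to $\St(\HH_0)$ has a supporting functional at $\rho$ if and only if $\omega_{\rho,\HH_0}(t)=O(t)$.

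\begin{theorem}\label{main}
Let $A$ and $B$ be finite-dimensional systems, $\rho$ a state of $AB$ and $\HH_0\supseteq\supp\rho$ a subspace of $\HH_{AB}$. Assume that the restriction of the EoF to $\St(\HH_0)$ has no supporting functional at $\rho$. Then there is a pair $(\alpha,\beta)$ in the set $\mathfrak R$ defined in (\ref{tri}) with the following properties.\smallskip

\emph{A)} For some $c>0$,
\[
\omega_{\rho,\HH_0}(t)\sim c\,t^\alpha\ln^{-\beta}(1/t),\qquad t\to0^+.
\]

\emph{B)} For every state $\sigma$ with $\,\supp(\rho+\sigma)=\HH_0$ there is $c_\sigma>0$ such that
\[
E_F(\rho)-E_F((1-t)\rho+t\sigma)\sim c_\sigma\,t^\alpha\ln^{-\beta}(1/t),\qquad t\to0^+.
\]
\end{theorem}

We call $(\alpha,\beta)$ the \emph{type} of $(\rho,\HH_0)$, or simply the type of $\rho$ if $\HH_0=\HH_{AB}$.

\begin{remark}
Claim B covers all segments of states, since one can take $\HH_0=\supp(\rho+\sigma)$. Thus, along any segment the EoF either changes by $O(t)$ or decreases by at least $t^{\alpha'}$, for some $\alpha'<1$ and all small $t$. This should be compared with its convex lower bound $S(\rho_A)-S(\rho)$, which decreases by $h(t)\sim t\ln(1/t)$ along the segment joining two Bell states.
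\end{remark}

\emph{Proof.} Write $\omega=\omega_{\rho,\HH_0}$ and $V=\supp\rho$, and let $P_0$ be the projector onto $\HH_0$. The decompositions of $\rho$ form the compact set $\MM\doteq\{X\,|\,XX^*=\rho\}$. For $X\in\MM$, the operator $K_X\doteq I-X^*\rho^{-1}X$ (the inverse is taken on $V$) is the projector onto $\ker X$, i.e.\ onto the space of linear relations between the columns of $X$. Put
\[
F(X)\doteq s(X)-E_F(\rho),\qquad\Gamma(X)\doteq\|P_0\,G(X)K_X\|_2,
\]
\[
\gamma(u)\doteq\max\{\Gamma(X)\,|\,X\in\MM,\ F(X)\le u\}.
\]
So $F(X)$ is the excess entropy of the decomposition $X$, while $\Gamma(X)$ measures how far the vectors $P_0G(x_k)$ are from obeying the linear relations between the $x_k$. Let $F_\delta$ and $\Gamma_\delta$ be defined in the same way with $s_\delta$ and $G_\delta$ in place of $s$ and $G$, the term $E_F(\rho)$ being unchanged.

\begin{lemma}\label{red}
Let $\rho$ be any state and $\HH_0\supseteq\supp\rho$.\smallskip

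\emph{A)} If $\gamma(u)\asymp\varphi_{a,b}(u)$ as $u\to0^+$, where $0\le a<\frac12$ and $b\ge0$, then claims A and B of Theorem \ref{main} hold with
\begin{equation}\label{ab}
\alpha=\frac1{2(1-a)},\qquad\beta=\frac b{1-a}.
\end{equation}

\emph{B)} If $\,\Gamma_\delta^2\le CF_\delta$ on $\MM$ for some $\delta$, then $\omega(t)=O(t)$.
\end{lemma}

\emph{Proof.} Let $\Delta(t)$ be the maximum of $E_F(\rho)-E_F(\rho+Y)$ over the positive operators $Y$ on $\HH_0$ with $\Tr Y\le t$. Then
\begin{equation}\label{Del}
\Delta(t)\le\omega(t)\le\Delta(t)+t\ln d.
\end{equation}
The first inequality follows by taking $\sigma=(\rho+Y)/(1+\Tr Y)$. The second follows from the identity $\rho+(\sigma-\rho)_+=\sigma+(\sigma-\rho)_-$ and subadditivity.

Any $n\times N$ matrix $X_1$ with $X_1X_1^*=\rho+Y$ has the form $(\sqrt\rho,\sqrt Y,0)U$ with a unitary $U$ \cite{HJW}. So $X_1=X+Z$, where $X=(\sqrt\rho,0,0)U\in\MM$, $ZZ^*=Y$ and $ZX^*=0$. Conversely, $ZX^*=0$ implies $(X+Z)(X+Z)^*=\rho+ZZ^*$. The condition $ZX^*=0$ is equivalent to $Z=ZK_X$. Hence
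\begin{equation}\label{XZ}
\Delta(t)=\max\left\{E_F(\rho)-s(X+Z)\,\left|\,X\in\MM,\ Z=P_0ZK_X,\ \|Z\|_2^2\le t\right.\right\}.
\end{equation}

A) By Lemma \ref{reg}, $s(X+Z)=s(X)+2\,\mathrm{Re}\Tr Z^*G(X)+O(t^\nu)$ for every $\nu<1$, uniformly in $X$ and $Z$. Maximization over $Z$ gives
\[
\Delta(t)=\max_{X\in\MM}\left[2\sqrt t\,\Gamma(X)-F(X)\right]+O(t^\nu)=\sup_{u>0}\left[2\sqrt t\,\gamma(u)-u\right]+O(t^\nu).
\]
Take $\nu>\alpha$. By (\ref{leg}) and (\ref{Del}), both $\Delta(t)$ and $\omega(t)$ are of the order $t^\alpha\ln^{-\beta}(1/t)$.

Let $\supp(\rho+\sigma)=\HH_0$ and $\rho_t=(1-t)\rho+t\sigma$. Clearly, $E_F(\rho)-E_F(\rho_t)\le\omega(t)$. Since $\rho+\sigma\ge cP_0$, every positive $Y$ on $\HH_0$ with $\Tr Y\le ct$ satisfies $Y\le t(\rho+\sigma)$. Thus, with $t'=t/(1+2t)$,
\[
E_F(\rho_{t'})\le E_F(\rho+t(\rho+\sigma))\le E_F(\rho+Y)+2t\ln d.
\]
So $E_F(\rho)-E_F(\rho_{t'})\ge\Delta(ct)-2t\ln d$, and the decrease along the segment has the same order. In both cases the ratio to $t^\alpha\ln^{-\beta}(1/t)$ is definable in $\RR_{\exp}$, so it has a limit by (O2).

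B) In (\ref{XZ}) we have $s(X+Z)\ge s_\delta(X+Z)\ge s_\delta(X)-2\sqrt t\,\Gamma_\delta(X)-Ct$, by Lemma \ref{reg}. Hence $\Delta(t)\le\max_\MM[2\sqrt t\,\Gamma_\delta-F_\delta]+Ct=O(t)$. $\Box$\medskip

The next lemma is the key step. It is related in spirit to the observation of Gour and Friedland \cite{GF} that the second derivative of the entropy at a vector of non-maximal Schmidt rank can be equal to $+\infty$.

\begin{lemma}\label{key}
Let $\Lambda$ be a Hermitian operator on a subspace $V\subseteq\HH_{AB}$ such that $\langle x|\Lambda|x\rangle\le s(x)$ for all $x\in V$. Then there is $\delta_0\in(0,1)$ such that $\langle x|\Lambda|x\rangle\le s_{\delta_0}(x)$ for all $x\in V$.
\end{lemma}

\emph{Proof.} By compactness and the monotonicity of $s_\delta$ in $\delta$, it suffices to find a suitable $\delta$ in a neighbourhood of each point $x_0$ of the unit sphere of $V$. Let $k$ be the Schmidt rank of $x_0$. Let $U$ be a ball around $x_0$ in this sphere on which $\lambda_k\ge c_0>0$. If $k=d$, then $s_\delta=s$ on $U$ for $\delta\le c_0$. Assume that $k<d$.

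The function $g(x)=\langle x|\Lambda|x\rangle-\sum_{j\le k}\eta(\lambda_j(x))$ is subanalytic on $U$. Hence so is
\[
m(\tau)=\sup\{g(x)\,|\,x\in U,\ \lambda_{k+1}(x)\le\tau\},\qquad\tau\ge0.
\]
By the assumption, $m(\tau)\le d\,\eta(\tau)$ for $\tau\le1/e$. No power $\tau^q$ with $q<1$ is $O(\eta(\tau))$. So (O1) shows that $m(\tau)\le C_0\tau$ on some interval $[0,\tau_0]$, where we may assume that $0<\tau_0\le e^{-C_0}$.

If $\delta\le\min\{c_0,\tau_0\}$, then $\ell_\delta\ge C_0$ on $[0,\tau_0]$. Therefore, for $x\in U$ with $\lambda_{k+1}(x)\le\tau_0$,
\[
s_\delta(x)\ge\sum_{j\le k}\eta(\lambda_j(x))+C_0\lambda_{k+1}(x)\ge\langle x|\Lambda|x\rangle.\qquad\Box
\]

We return to the theorem. The state $\rho$ lies in the relative interior of $\St(V)$. So by \cite[Theorem 23.4]{Roc} there is a Hermitian operator $\Lambda$ on $V$ with $\Tr\Lambda\rho=E_F(\rho)$ and $\langle x|\Lambda|x\rangle\le s(x)$ on $V$. Take $\delta_0$ from Lemma \ref{key} and put $\delta=e^{-3}\delta_0$. Consider the homogeneous functions of degree 2 given on unit vectors by
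\[
f_\delta(x)=s_\delta(x)-\langle x|\Lambda|x\rangle,\qquad T(x)=s(x)-s_\delta(x),\qquad q(x)=\sum_{\lambda_j(x)\le\delta}\lambda_j(x),
\]
the first of them being defined on $V$. On $\MM$ we have $F_\delta=f_\delta$ and $F=f_\delta+T$.

If $0\le\lambda\le2\delta$, then $\ell_\delta(\lambda)\ge-\ln(2\delta)\ge2-\ln\delta_0\ge\ell_{\delta_0}(\lambda)+1$. Hence, for unit vectors $x\in V$,
\begin{equation}\label{fq}
f_\delta(x)\ge s_\delta(x)-s_{\delta_0}(x)\ge\sum_{\lambda_j(x)\le2\delta}\lambda_j(x)\ge q(x).
\end{equation}
The definition of $\ell_\delta$ and the inequality $\eta(\lambda)\le L\lambda+e^{-L}$ show that, for unit vectors and all $L>0$,
\begin{equation}\label{Tq}
q(x)\ln\frac\delta{e\,q(x)}\le T(x)\le Lq(x)+de^{-L}.
\end{equation}
Since $T\ge0$ everywhere and $T\le F$ on $\MM$, inequality (\ref{gl}) applied to $T$ gives, for every $\kappa\in(0,1)$,
\begin{equation}\label{GG}
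|\Gamma-\Gamma_\delta|\le CF^{(1-\kappa)/2}\quad\text{on }\MM.
\end{equation}

\textbf{A subanalytic model.} We replace the logarithm in $T$ by an independent parameter $L\ge1$ and set
\[
\tilde\gamma(u,L)\doteq\sup\{\Gamma_\delta(X)\,|\,X\in\MM,\ f_\delta(X)\le u,\ q(X)\le u/L\},\qquad u>0.
\]
The optimal decompositions of $\rho$ are always admissible here. The function $\tilde\gamma$ is bounded and subanalytic, and (\ref{fq}) implies
\begin{equation}\label{sand}
\tilde\gamma(u/L,1)\le\tilde\gamma(u,L)\le\tilde\gamma(u,1).
\end{equation}

If $\tilde\gamma(u,1)=O(\sqrt u)$, then $\Gamma_\delta^2\le CF_\delta$ on $\MM$. By Lemma \ref{red}B this contradicts the assumption of the theorem. So, by (O1), $\tilde\gamma(u,1)\sim c_1u^a$ with $c_1>0$ and a rational $a\in[0,\frac12)$.

By (O1) and (\ref{sand}), the limit $k(L)=\lim_{u\to0^+}u^{-a}\tilde\gamma(u,L)$ exists and lies in $[c_1L^{-a},c_1]$. It is subanalytic in $L$. Hence $k(L)\asymp L^{-b}$ as $L\to+\infty$, with a rational $b\in[0,a]$.

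Let $u_0(L)$ be the largest $v\in(0,1]$ such that $\frac12k(L)\le u^{-a}\tilde\gamma(u,L)\le2k(L)$ for all $u<v$. This is a positive subanalytic function, so $u_0(L)>L^{-M}$ for some $M$ and all large $L$. Thus,
\begin{equation}\label{unif}
\tilde\gamma(u,L)\asymp u^aL^{-b}\quad\text{uniformly for large }L\text{ and }0<u\le L^{-M}.
\end{equation}

\textbf{Comparison with the model.} Fix a positive $\kappa<\min\{\frac12,1-2a\}$. We claim that for small $u$ and $L=\ln(1/u)$
\begin{align}
\gamma((d+2)u)&\ge\tilde\gamma(u,L)-Cu^{(1-\kappa)/2},\label{c1}\\
\gamma(u)&\le\tilde\gamma(Cu,L)+Cu^{(1-\kappa)/2}.\label{c2}
\end{align}
If $X$ is admissible for $\tilde\gamma(u,L)$, then $F(X)\le(d+2)u$ by the second inequality in (\ref{Tq}). Together with (\ref{GG}) this proves (\ref{c1}).

To prove (\ref{c2}), take $X\in\MM$ with $F(X)\le u$. Let $X'$ be obtained from $X$ by replacing with zero all the columns for which $f_\delta(x_k)>u^\kappa\|x_k\|^2$. The sum of their squared norms is at most $w\doteq u^{1-\kappa}$. So, for small $u$, the operator $\rho'=X'X'^*$ is invertible on $V$, and $J=\rho^{1/2}\rho'^{-1/2}=I_V+O(w)$. Then $X''=JX'$ belongs to $\MM$ and
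\[
\|X''-X'\|_2\le Cw,\qquad\|X''-X\|_2\le C\sqrt w.
\]
Note that $w^2\le u/L$ for small $u$. The function $f_\delta$ is nonnegative on $V$ and has a Lipschitz gradient. So (\ref{gl}) with $\nu=1$ gives
\[
f_\delta(X'')\le2f_\delta(X')+Cw^2\le Cu.
\]

Let $x$ be a normalized nonzero column of $X'$. By (\ref{fq}), $q(x)\le u^\kappa$. So the first inequality in (\ref{Tq}) gives $T(x)\ge\frac12\kappa Lq(x)$ for small $u$. Since $T(X')\le u$, we obtain $q(X')\le Cu/L$.

It also follows from (\ref{fq}) that no $\lambda_j(x)$ lies in $(\delta,2\delta]$ once $u^\kappa\le\delta$. The numbers $\sqrt{\lambda_j}$ are singular values, so they change by $O(w)$ when $x$ is replaced with $Jx/\|Jx\|$. Hence the eigenvalues exceeding $\delta$ stay above $\delta$, and $q(Jx)\le C(q(x)+w^2)$. Therefore $q(X'')\le Cu/L$.

Thus $X''$ is admissible for $\tilde\gamma(Cu,L)$. The function $\Gamma_\delta$ is Lipschitz on $\MM$, so $\Gamma_\delta(X)\le\tilde\gamma(Cu,L)+C\sqrt w$. Now (\ref{GG}) gives (\ref{c2}).\smallskip

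Since $(1-\kappa)/2>a$, relations (\ref{unif})--(\ref{c2}) show that $\gamma(u)\asymp\varphi_{a,b}(u)$. It remains to apply Lemma \ref{red}A and to note that (\ref{ab}) is a bijection from $\{(a,b)\in\mathbb Q^2\,|\,0\le b\le a<\frac12\}$ onto $\mathfrak R$. $\Box$

\section{Basic examples: states of all types}

In this section $\HH_0=\HH_{AB}$. The state in \cite{HS} is the equal mixture of a maximally entangled state and a product state. A tuned mixture of the same kind gives a new type in the smallest system beyond two qubits.

\begin{proposition}\label{qq}
Let $A$ be a qubit and $B$ a qutrit. The state
\[
\rho=\tfrac12|\Psi\rangle\langle\Psi|+\tfrac12|00\rangle\langle00|,\qquad
|\Psi\rangle=\frac{|01\rangle+\sqrt{\ln2}\,|10\rangle+\sqrt{1-\ln2}\,|12\rangle}{\sqrt2},
\]
has type $(\frac23,0)$, i.e.\ $\omega_\rho(t)\sim c\,t^{2/3}$ with $c>0$.
\end{proposition}

\textbf{Note:} Up to a relabelling of the basis, $\rho$ belongs to the family studied in \cite[Appendix B]{Rev} in connection with a threshold for the entanglement cost. We claim no novelty for the value of $E_F(\rho)$ that comes out of the proof.

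\begin{theorem}\label{real}
For every $(\alpha,\beta)\in\mathfrak R$ there are finite-dimensional systems $A$ and $B$ and a state of $AB$ of type $(\alpha,\beta)$. This state can be chosen proportional to a projector.
\end{theorem}

Both claims are proved by means of the following lemma. Let $e_1,\dots,e_r$ be the standard basis of $\CC^r$. For an isometry $W:\CC^r\to\HH_{AB}$ and $\xi\in\CC^r$ put
\[
f_W(\xi)\doteq s(W\xi)-\sum_i|\xi_i|^2s(We_i),\qquad D_W(\xi)\doteq G(W\xi)-\sum_i\xi_i\,G(We_i).
\]

\begin{lemma}\label{test}
Let $0\le a<\frac12$ and $b\ge0$. Assume that
\begin{enumerate}
\item[\emph{(i)}] $f_W(\xi)\ge0$ and $\|D_W(\xi)\|\le C\varphi_{a,b}(f_W(\xi))$ for all unit vectors $\xi$;
\item[\emph{(ii)}] $f_W$ is invariant under a finite group $\mathcal G$ of diagonal unitaries which acts on $e_1,\dots,e_r$ by pairwise different characters;
\item[\emph{(iii)}] for every small $u>0$ there is a vector $\xi$ with $\|\xi\|\le C$, $f_W(\xi)\le Cu$ and $\|D_W(\xi)\|\ge c\,\varphi_{a,b}(u)$.
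\end{enumerate}
Then the state $\rho=WW^*/r$ has the type $(\alpha,\beta)$ given by (\ref{ab}).
\end{lemma}

\emph{Proof.} Take $N\ge\max\{n^2+1,|\mathcal G|+r\}$. By Lemma \ref{red}A it suffices to show that $\gamma\asymp\varphi_{a,b}$.

Since $f_W\ge0$, the decomposition of $\rho$ into the vectors $We_i/\sqrt r$ is optimal. So $F(X)=\sum_kf_W(\xi^{(k)})$ for any $X\in\MM$ with columns $W\xi^{(k)}$. As $XK_X=0$, the value $\Gamma(X)$ does not change if a linear map is subtracted from $G$. Hence (i) and (\ref{pot}) with $a'=\frac12$ give
\[
\Gamma(X)^2\le\sum_k\|D_W(\xi^{(k)})\|^2\le C\varphi_{a,b}(u)^2\sum_k\left[\|\xi^{(k)}\|^2+f_W(\xi^{(k)})/u\right].
\]
The last sum is at most 2 if $F(X)\le u$. Thus $\gamma\le C\varphi_{a,b}$.

Let $\xi$ be the vector from (iii). By (ii), the operator $\sum_{g\in\mathcal G}|g\xi\rangle\langle g\xi|$ is diagonal. So, for a small $\mu>0$ not depending on $u$, there is $X\in\MM$ whose nonzero columns are $\mu Wg\xi$, $g\in\mathcal G$, and $\sqrt{p_i}\,We_i$ with $p_i\ge1/(2r)$. It satisfies $F(X)\le Cu$. The relation $W\xi-\sum_i\xi_iWe_i=0$ defines a vector $v\in\ker X$ with $\|v\|\le C$ and $G(X)v=D_W(\xi)$. Hence $\gamma(Cu)\ge\Gamma(X)\ge c\,\varphi_{a,b}(u)$. $\Box$\medskip

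\emph{Proof of Proposition \ref{qq}.} We apply Lemma \ref{test} with $We_1=|00\rangle$, $We_2=|\Psi\rangle$, $a=\frac14$ and $b=0$. Put $k=1-\ln2$. For $\xi=(\zeta,\sqrt2)$ and $y=|\zeta|^2$ the operator
\[
(W\xi)_A=\begin{pmatrix}1+y&\zeta\sqrt{\ln2}\\ \bar\zeta\sqrt{\ln2}&1\end{pmatrix}
\]
has trace $2+y$ and determinant $1+ky$. The identity
\[
\eta(\mu_1)+\eta(\mu_2)-\eta(\mu_1+\mu_2)=\int_0^\infty\ln\frac{(\tau+\mu_1)(\tau+\mu_2)}{\tau(\tau+\mu_1+\mu_2)}\,d\tau
\]
shows that $f_W(\xi)=\phi(y)-\phi(0)$, where
\[
\phi(y)=\int_0^\infty\ln\frac{(\tau+1)^2+y(\tau+k)}{\tau(\tau+2+y)}\,d\tau .
\]
In particular, (ii) holds for the group generated by the change of sign of $\zeta$.

Let $m_1=(\tau+1)^2/(\tau+k)$, $m_2=\tau+2$ and $g=1/m_1-1/m_2$. Then
\[
\phi'(y)=\int_0^\infty g\,w_y\,d\tau,\qquad w_y=\frac{m_1m_2}{(y+m_1)(y+m_2)},
\]
and $\phi'(0)=\int_0^\infty g\,d\tau=\ln2-(1-k)=0$. With $\tau_0=1/k-2>0$ we have
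\[
g=\frac{k(\tau-\tau_0)}{(\tau+1)^2(\tau+2)},\qquad m_1-\frac1k=\frac{\tau(\tau-\tau_0)}{\tau+k},\qquad m_2-\frac1k=\tau-\tau_0 .
\]
These three functions have the same sign, and for $y>0$ the weight $w_y$ increases with $m_1$ and $m_2$. Therefore
\begin{gather*}
\phi'(y)=\int_0^\infty g\,[w_y-w_y(\tau_0)]\,d\tau>0\quad(y>0),\\
\phi''(0)=\int_0^\infty g\left[2k-\frac1{m_1}-\frac1{m_2}\right]d\tau>0.
\end{gather*}

Let $\hat\xi=\xi/\|\xi\|$. If $|\zeta|\le1$, then $f_W(\hat\xi)\asymp|\zeta|^4$. Also $\|D_W(\hat\xi)\|\le C|\zeta|$, since $D_W(e_2)=0$ and $G$ is smooth where the marginal is invertible. If $|\zeta|\ge1$, then $f_W(\hat\xi)\ge c|\zeta|^{-2}$. Also $\|D_W(\hat\xi)\|\le C|\zeta|^{-1/2}$, by $D_W(e_1)=0$ and Lemma \ref{reg}. This proves (i).

Finally, as $\zeta\to0$,
\[
\langle11|D_W(\xi)\rangle=-\langle1|\ln(W\xi)_A|0\rangle=-\bar\zeta\sqrt{\ln2}+O(|\zeta|^2).
\]
So (iii) holds with $\zeta=u^{1/4}$. $\Box$\medskip

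\emph{Proof of Theorem \ref{real}.} We need three kinds of building blocks. The first one penalizes a quadratic form, with a logarithmic factor. It is modelled on the expression for the concurrence in the magic basis \cite{HW}. The second one penalizes a coordinate, without a logarithm. The third one has constant entropy, but its gradient detects a coordinate.

For $z\in\CC$ with $|z|\le1$ write $\pi(z)\doteq|z|\sqrt{1-|z|^2}$.

\begin{lemma}\label{blocks}
Let $r\ge2$. In each of the following cases there is an isometry $W$ from $\CC^r$ into a bipartite space with the stated properties for all unit vectors $\xi$.\smallskip

\emph{A)} Given a complex quadratic form $Q$ with $|Q(\xi)|\le\|\xi\|^2$ and $Q(e_i)=0$ for all $i$: $f_W(\xi)$ is a function of $|Q(\xi)|$,
\[
f_W\asymp|Q|^2\ln(e/|Q|)\quad\text{and}\quad\|D_W\|\le C_{a'}f_W^{a'}\ \text{ for every }a'\in(0,\tfrac12).
\]

\emph{B)} Given an index $i$: $f_W(\xi)$ is a function of $|\xi_i|$, $\,f_W\asymp\pi(\xi_i)^2$ and $\|D_W\|\le C\pi(\xi_i)$.\smallskip

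\emph{C)} Given an index $i$: $f_W=0$, $\,\|D_W\|\le C\pi(\xi_i)$, and $\|D_W\|\ge c|\xi_i|$ if $|\xi_i|$ is small enough.
\end{lemma}

\emph{Proof.} Let $\Sigma_1,\dots,\Sigma_{2r}$ be pairwise anticommuting Hermitian unitaries on $\CC^{2^r}$, and let $\Sigma(\mathbf z)=\sum_lz_l\Sigma_l$. We have $\Tr\Sigma_l\Sigma_{l'}=2^r\delta_{ll'}$, and $\Sigma(\mathbf z)^2=\|\mathbf z\|^2I$ for real $\mathbf z$. A product of an odd number of these matrices is traceless, since it anticommutes with $\Sigma_1\cdots\Sigma_{2r}$.\smallskip

A) By Takagi's factorization, $Q(\xi)=\sum_jq_j\tilde\xi_j^2$ in suitable orthonormal coordinates, with $0\le q_j\le1$. Let $\mathbf z\in\CC^{2r}$ have the components $\sqrt{(1+q_j)/2}\,\tilde\xi_j$ and $\mathrm i\sqrt{(1-q_j)/2}\,\tilde\xi_j$. Then $\|\mathbf z\|=\|\xi\|$ and $\sum_lz_l^2=Q(\xi)$. Identifying matrices with bipartite vectors, put $W\xi=2^{-r/2}\Sigma(\mathbf z)$.

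After multiplying $\xi$ by a phase we may write $\mathbf z=\mathbf u+\mathrm i\mathbf v$ with real orthogonal $\mathbf u$ and $\mathbf v$. Then
\[
(W\xi)_A=2^{-r}\left[I+2\mathrm i\,\Sigma(\mathbf v)\Sigma(\mathbf u)\right].
\]
The second term in the brackets is traceless, and its square is $4\|\mathbf u\|^2\|\mathbf v\|^2I=(1-|Q|^2)I$. So the eigenvalues of $(W\xi)_A$ are $2^{1-r}\lambda$ and $2^{1-r}(1-\lambda)$, each taken $2^{r-1}$ times, where $\lambda=\frac12(1-\sqrt{1-|Q|^2})\asymp|Q|^2$. Since $\lambda=0$ at every $e_i$, we obtain
\[
f_W=h(\lambda),\qquad\|D_W\|^2=\lambda\ln^2\lambda+(1-\lambda)\ln^2(1-\lambda).
\]
This proves A.\smallskip

B) and C) Write $\xi=\xi'+\xi_ie_i$ with $\xi'\perp e_i$. Put $\chi=0$ in case B and $\chi=1$ in case C, and let
\[
\mathbf n(\xi)=\left(2\chi\,\bar\xi_i\,\xi',\ \|\xi'\|^2-|\xi_i|^2\right)\in\CC^{r-1}\oplus\RR=\RR^{2r-1}\subset\RR^{2r}.
\]
The real components of $\mathbf n(\xi)$ are Hermitian forms in $\xi$. So the formula
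\[
\Phi(|\xi\rangle\langle\xi|)=2^{-r}\left[\|\xi\|^2I+\eps\,\Sigma(\mathbf n(\xi))\right]
\]
defines a linear map preserving trace and Hermiticity. Its Choi matrix is positive definite at $\eps=0$. Hence $\Phi$ is a channel for some $\eps\in(0,1)$. Let $W$ be its Stinespring isometry, so that $(W\xi)_A=\Phi(|\xi\rangle\langle\xi|)$.

For a unit vector $\xi$,
\[
s(W\xi)=\ln2^{r-1}+h\left(\tfrac12(1+\eps\|\mathbf n\|)\right),\qquad\|\mathbf n\|^2=1-4(1-\chi)\pi(\xi_i)^2 .
\]
The derivative of the function $h(\frac12(1+\sqrt\tau))=\ln2-\sum_{k\ge1}\frac{\tau^k}{2k(2k-1)}$ on $[0,\eps^2]$ lies between two negative constants. This gives the claims about $f_W$.

The marginal $(W\xi)_A$ is invertible, so $D_W$ is smooth on the unit sphere. It vanishes where $\xi'=0$. It also vanishes where $\xi_i=0$, because the marginal is constant there. Hence $\|D_W\|\le C\pi(\xi_i)$.

In case C we have $G(W\xi)=[c_0I-c_1\Sigma(\mathbf n(\xi))/\|\xi\|^2]W\xi$ with constants $c_0$ and $c_1>0$, the operator in brackets acting on $A$. By homogeneity it suffices to consider $\xi=\xi'+\tau e_i$ with $\|\xi'\|=1$ and small real $\tau$. Writing $\Sigma'=\Sigma((\xi',0))$ and $\Sigma''=\Sigma((0,1))$, we obtain
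\[
D_W(\xi)=G(W\xi)-G(W\xi')-\tau G(We_i)=-2c_1\tau\left[\Sigma'W\xi'+\Sigma''We_i\right]+O(\tau^2)
\]
uniformly in $\xi'$. The two unit vectors in the brackets are orthogonal. Indeed, their inner product is $\Tr\Sigma''\Sigma'\Phi(|\xi'\rangle\langle e_i|)$, and $\Phi(|\xi'\rangle\langle e_i|)$ is a linear combination of the $\Sigma_l$. This gives the lower bound. $\Box$\medskip

Let $(a,b)$ correspond to $(\alpha,\beta)$ by (\ref{ab}). If $a=0$, take the two-qubit state from \cite{HS}. It is proportional to a projector and satisfies $\omega_\rho(t)\ge c\sqrt t$, so its type is $(\frac12,0)$ by Theorem \ref{main}. Assume that $a>0$ and write
\[
2a=\frac{i_*+j_*}p,\qquad2b=\frac{j_*}p
\]
with integers $i_*,j_*\ge0$ and $p$ such that $0<i_*+j_*<p$.\smallskip

\textbf{The subspace.} Let $\mathcal I=\{(i,j)\in\mathbb Z^2\,|\,0\le i\le p,\ 0\le j\le p-1\}$. We abbreviate $(0,0)$ to $0$ and $(i_*,j_*)$ to $*$. Take $r=3|\mathcal I|+1$ and write the vectors of $\CC^r$ as $\xi=(y^1,y^2,y^3,z)$ with $y^k\in\CC^{\mathcal I}$ and $z\in\CC$. The upper indices are read modulo 3, and $y^k_m\doteq0$ for $m\notin\mathcal I$. Consider the quadratic forms
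\begin{equation}\label{quad}
y^k_m\,y^{k+1}_{m'}-y^k_{m+m'}\,y^{k+1}_0\qquad\text{and}\qquad z\,y^k_m-y^{k+1}_*\,y^{k+2}_m,
\end{equation}
where $k=1,2,3$ and $m,m'\in\mathcal I$. They contain no squares of coordinates and satisfy the assumptions of Lemma \ref{blocks}A.

Let $W_1,\dots,W_R$ be the following isometries from Lemma \ref{blocks}: one of kind A for each form in (\ref{quad}), one of kind B for each of the three coordinates $y^k_{(p,0)}$, and one of kind C for the coordinate $z$. Put
\[
W\xi=R^{-1/2}\bigoplus_lW_l\xi\ \in\ \bigoplus_l\HH_{A_l}\otimes\HH_{B_l}\ \subset\ \Bigl(\bigoplus_l\HH_{A_l}\Bigr)\otimes\Bigl(\bigoplus_l\HH_{B_l}\Bigr).
\]
Since $(W\xi)_A=R^{-1}\bigoplus_l(W_l\xi)_{A_l}$, we have
\begin{equation}\label{sum}
f_W=R^{-1}\sum_lf_{W_l},\qquad\|D_W\|^2=R^{-1}\sum_l\|D_{W_l}\|^2.
\end{equation}
We will verify the conditions of Lemma \ref{test} for $W$. For a unit vector $\xi$, let $\eps_1$ be the largest modulus of the forms (\ref{quad}) and let $\eps_2=\max_k\pi(y^k_{(p,0)})$. Then
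\begin{equation}\label{fW}
f_W\asymp\eps_1^2\ln(e/\eps_1)+\eps_2^2.
\end{equation}

\textbf{Condition (i).} We first show that on the unit sphere
\begin{equation}\label{loj}
\pi(z)\le C\,\Theta(\eps_1,\eps_2),\qquad\Theta(\eps_1,\eps_2)\doteq\eps_1^{j_*/p}(\eps_1+\eps_2)^{i_*/p}.
\end{equation}
Fix $k$ and assume that $\mu=\|y^k\|\|y^{k+1}\|>0$. The unit vectors $y=y^k/\|y^k\|$ and $y'=y^{k+1}/\|y^{k+1}\|$ satisfy
\[
|y_my'_{m'}-y_{m+m'}y'_0|\le\eps_1'\doteq\eps_1/\mu,\qquad|y_{(p,0)}|\le\eps_2'\doteq\eps_2/\mu.
\]
We claim that $|y_*|\le C\Theta(\eps_1',\eps_2')$. It suffices to prove this when $\eps'_1$ is below a small constant, since $|y_*|\le1$.

Choosing $m$ and $m'$ with the largest $|y_m|$ and $|y'_{m'}|$, we see that $|y'_0|\ge c$. So the numbers $v=y'_{(1,0)}/y'_0$ and $w=y'_{(0,1)}/y'_0$ are bounded. For $m\in\mathcal I$ we have $y_{m+(1,0)}=vy_m+O(\eps_1')$ and $y_{m+(0,1)}=wy_m+O(\eps_1')$. By induction,
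\[
y_{(i,j)}=v^iw^jy_0+O(\eps_1'),\qquad(i,j)\in\mathcal I\cup\{(0,p)\}.
\]
Since $\|y\|=1$, this implies $|y_0|\ge c$. The indices $(0,p)$ and $(p,0)$ then give $|w|^p\le C\eps_1'$ and $|v|^p\le C(\eps_1'+\eps_2')$. The index $*$ gives the claim.

The function $\Theta$ is homogeneous of degree $2a<1$, and $\mu\le1$. Hence
\[
|y^k_*|\,\|y^{k+1}\|=\mu|y_*|\le C\Theta(\eps_1,\eps_2).
\]
The resulting bound on $|y^k_*|\,\|y^{k+1}\|$ is trivial if $\mu=0$. Now the second group of forms in (\ref{quad}) yields
\[
|z|\,\|y^k\|\le|y^{k+1}_*|\,\|y^{k+2}\|+C\eps_1\le C\Theta(\eps_1,\eps_2),\qquad k=1,2,3.
\]
As $1-|z|^2=\sum_k\|y^k\|^2$, this proves (\ref{loj}).

By (\ref{fW}), $\eps_1+\eps_2\le C\sqrt{f_W}$, and hence also $\eps_1^2\le Cf_W/\ln(e+1/f_W)$. So $\Theta(\eps_1,\eps_2)\le C\varphi_{a,b}(f_W)$. By (\ref{loj}) this bounds the contribution to $\|D_W\|$ of the block of kind C. The other blocks contribute at most $Cf_W^{a'}$ with $a<a'<\frac12$, which is also $O(\varphi_{a,b}(f_W))$. Thus (i) holds.\smallskip

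\textbf{Condition (ii).} Let $\mathcal G$ consist of the maps
\[
y^k_{(i,j)}\mapsto\theta_k\,\zeta_1^i\zeta_2^j\,y^k_{(i,j)},\qquad z\mapsto\theta_1\theta_2\theta_3\,\zeta_1^{i_*}\zeta_2^{j_*}z,
\]
where $\theta_k=\pm1$ and $\zeta_1^{p+1}=\zeta_2^{p+1}=1$. The coordinates have pairwise different characters. Each coordinate and each form in (\ref{quad}) is multiplied by a phase, so $f_W$ is invariant.\smallskip

\textbf{Condition (iii).} Define $v,w>0$ by $v^{2p}=u$ and $w^{2p}=u/\ln(1/u)$, and put
\[
y^k_{(i,j)}=v^iw^j\quad((i,j)\in\mathcal I),\qquad z=v^{i_*}w^{j_*}\asymp\varphi_{a,b}(u).
\]
Then $\|\xi\|^2\to3$ and $z\to0$ as $u\to0^+$. The forms of the second group in (\ref{quad}) vanish at $\xi$. Each form of the first group equals either $0$ or $v^iw^j$ with $i>p$ or $j\ge p$, so it does not exceed $w^p$ for small $u$. By (\ref{fW}),
\[
f_W(\xi)\le C\left[w^{2p}\ln(1/w)+v^{2p}\right]\le Cu.
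\]
By (\ref{sum}) and Lemma \ref{blocks}C, $\|D_W(\xi)\|\ge cz$. So (iii) holds, and the state $WW^*/r$ has type $(\alpha,\beta)$. $\Box$

\section{On H\"older lower semicontinuity of the EoF}

By Theorem \ref{real}, no H\"older exponent below $1$ guarantees the existence of a supporting functional in all finite dimensions at once. In a fixed system, however, the Lipschitz condition in the criterion of \cite{HS} can be relaxed.

\begin{proposition}\label{fin}
Let $A$ and $B$ be given finite-dimensional systems.\smallskip

\emph{A)} Only finitely many points of $\mathfrak R$ occur as types of pairs $(\rho,\HH_0)$ in the system $AB$.\smallskip

\emph{B)} There is $\alpha_*\in(0,1)$, depending only on $\dim\HH_A$ and $\dim\HH_B$, with the following property. If $\,\supp\rho\subseteq\HH_0$ and
\[
E_F(\rho)-E_F(\sigma)\le C\|\rho-\sigma\|_1^{\alpha_*}\qquad\forall\sigma\in\St(\HH_0)
\]
for some $C$, then the restriction of the EoF to $\St(\HH_0)$ has a supporting functional at $\rho$.
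\end{proposition}

\emph{Proof.} A) The quantity $\omega_{\rho,\HH_0}(t)$ is definable in $\RR_{\exp}$ as a function of $\rho$, $t$ and the projector onto $\HH_0$. So is $t^\alpha\ln^{-\beta}(1/t)$ as a function of $(t,\alpha,\beta)$. Consider the set of $(\alpha,\beta)\in\RR^2$ with $\alpha<1$ such that, for some $\rho$ and $\HH_0$, the ratio of these two functions has a finite positive limit as $t\to0^+$. This set is definable in $\RR_{\exp}$. By Theorem \ref{main} it is the set of types, and it lies in $\mathbb Q^2$. Its projections to the axes contain no intervals, so they are finite by (O2).

B) Take $\alpha_*\in(0,1)$ greater than the first components of all these types, and apply Theorem \ref{main}A. $\Box$\medskip

The type of a state also determines the rate of convergence of the Moreau--Yosida approximation
\[
E_F^\lambda(\rho)=\min_{\sigma\in\St(\HH_{AB})}\left\{E_F(\sigma)+\frac1{2\lambda}\|\rho-\sigma\|_1\right\},\qquad\lambda>0.
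\]
This approximation was introduced by Shirokov, who obtained upper bounds on its error \cite{MY}.

\begin{corollary}
Let $\rho$ be a state of a finite-dimensional system $AB$. Then either $E_F^\lambda(\rho)=E_F(\rho)$ for all small $\lambda$, or
\[
E_F(\rho)-E_F^\lambda(\rho)\asymp\left[\lambda^{\alpha}\ln^{-\beta}(1/\lambda)\right]^{1/(1-\alpha)},\qquad\lambda\to0^+,
\]
where $(\alpha,\beta)\in\mathfrak R$ is the type of $\rho$. Every point of $\mathfrak R$ occurs here for a suitable system and state.
\end{corollary}

\emph{Proof.} By the definitions, $E_F(\rho)-E_F^\lambda(\rho)=\lambda^{-1}\sup_{t>0}[\lambda\,\omega_\rho(t)-t]$. If $\omega_\rho(t)=O(t)$, this vanishes for small $\lambda$. Otherwise the estimate follows from Theorem \ref{main}A and (\ref{leg}). The last claim follows from Theorem \ref{real}. $\Box$

\end{document}
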